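# Subspace Smoothed Decentralized Minimax Optimization: Replacing the Condition Number by the Number of Stiff Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing reduces the cost of decentralized nonconvex-PL minimax optimization to $O(\kappa^{3/2}\epsilon^{-3})$ iterations, each of which transmits the whole model. This paper shows that the number of model-size messages need not depend on the condition number $\kappa$ at all. The governing parameter is the *stiff rank* $m$ of the primal function: the number of directions, at any one point, in which its curvature exceeds the smoothness constant of the loss. These directions may rotate arbitrarily fast. The PL condition alone forces $m$ to be at most the dual dimension.

On the algorithmic side, we run the smoothed method inside a growing subspace. It reaches an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point after averaging $O(m\epsilon^{-2}+m\log m)$ full primal gradients. For constant $m$ it retains the $\tilde O(\kappa^{3/2}\epsilon^{-3})$ sample complexity. On the theoretical side, we prove that minimizing a weakly convex function of stiff rank $m$ has deterministic first-order complexity $\tilde\Theta(\min\{m,\sqrt\kappa\}\epsilon^{-2})$, with no continuity assumption on the Hessian.

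## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\tag{1}$$

where worker $k$ samples gradients of $f^{(k)}$ and communicates with its neighbors. The average loss is $L$-smooth, nonconvex in $x$, and $\mu$-Polyak–Łojasiewicz (PL) in $y$. Write $\kappa=L/\mu$ and $\Phi(x)=\max_y f(x,y)$.

The starting point is the doubly smoothed algorithm Smoothed²-DSGDAM (Anonymous), which lowers the dependence on the condition number from $\kappa^3$ to $\kappa^{3/2}$. Recent lower bounds leave little room for further progress. Zhang, Wu & Yang (2026) prove that order $\kappa^{3/2}\epsilon^{-3}$ samples are needed under mean-squared smoothness. Pan & Li (2026) prove that deterministic methods need order $\kappa\epsilon^{-2}$ exact gradients.

These bounds do not distinguish the two variables, whose sizes can differ enormously. Smoothed²-DSGDAM is tested on AUC maximization, with one dual variable, and on fair classification, with ten dual variables and a ResNet-18. In such problems nearly all traffic is primal. This raises the following question:

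*Must the number of model-size messages grow with the condition number?*

There are two obstacles.

**Challenge-1: A small PL dual offers no convexity.** A low-dimensional concave dual can be handled by cutting planes. Under the PL condition, a dual gradient does not define a valid cut.

**Challenge-2: The stiff directions move.** Conjugate gradients remove $m$ outlying eigenvalues of a quadratic in $m$ extra steps. For $\Phi$, the corresponding eigenvectors can change completely between two nearby points, so there is no fixed preconditioner to learn.

Our contributions are as follows.

- **Algorithm.** We give a method whose number of model-size messages is independent of $\kappa$, even logarithmically (Theorem 4.3). It scales with the stiff rank $m$. This is at most $d_2$, and for a twice continuously differentiable loss it is also at most the pointwise rank of the coupling, however large $d_2$ is.
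- **Complexity.** We determine, up to logarithms, the deterministic first-order complexity of weakly convex minimization with stiff rank $m$ (Theorem 4.5). The linear dependence on $m$ is optimal until $m$ reaches $\sqrt\kappa$.

**Table 1.** Leading terms for nonconvex-PL problems, without logarithms. Here $1-\lambda$ is the spectral gap. Single-machine methods are charged one vector per primal gradient.

| Algorithm | Length-$d_1$ vectors per link | Samples per worker |
|---|---|---|
| Smoothed²-DSGDAM | $\dfrac{\kappa^{3/2}}{K(1-\lambda)^2\epsilon^3}$ | $\dfrac{\kappa^{3/2}}{K(1-\lambda)^2\epsilon^3}$ |
| Smoothed GDA (Yang et al., 2022) | $\kappa/\epsilon^2$ | exact gradients |
| Acceleration applied to $\Phi$ (Carmon et al., 2018) | $\sqrt\kappa/\epsilon^2$ | exact gradients |
| Theorem 4.3, with $m\le d_2$ | $m/\epsilon^2$ | $\dfrac{m^2\kappa^{3/2}}{K\epsilon^3}$ |

## 2 Related Works

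### 2.1 Stochastic and Decentralized Minimax Optimization

Smoothing was introduced by Zhang et al. (2020), carried to PL duals by Yang et al. (2022), and applied to both variables by Zheng et al. (2023). Smoothed²-DSGDAM adds variance reduction and gradient tracking. Our inner loop is a variant of these methods and uses the dual function of Yang et al. The smoothness of $\Phi$ is due to Nouiehed et al. (2019). Gladin et al. (2021) use cutting planes when one block of a convex-concave problem is small. We borrow the SPIDER estimator (Fang et al., 2018) and spanning-tree averaging (Scaman et al., 2017).

### 2.2 Optimization with Few Large Eigenvalues

The quadratic case is classical (Axelsson & Lindskog, 1986). The closest nonquadratic results known to us assume more structure:

- Doikov et al. (2024) require a Lipschitz Hessian.
- Kelner et al. (2022) require a fixed orthogonal decomposition.
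- Zhang & Sra (2025) treat piecewise smooth functions, with bounds in terms of the total number of pieces.

Minimizing over the span of past gradients is an old idea (Nemirovski & Yudin, 1983; Drori & Taylor, 2020), and we use the resulting orthogonality in the standard way. The new ingredient is Lemma B.2, which turns a pointwise curvature condition into a restriction on gradients taken at different points.

## 3 Method

### 3.1 Problem Setup

Write $\omega=(x,y)$. Up to constant factors, our assumptions are those used for Smoothed²-DSGDAM.

**Assumption 3.1 (Smoothness).** For all $k,\omega,\omega'$, we have $\mathbb E\|\nabla f^{(k)}(\omega;\xi)-\nabla f^{(k)}(\omega';\xi)\|^2\le L^2\|\omega-\omega'\|^2$.

**Assumption 3.2 (PL condition).** The maximum defining $\Phi$ is attained. For some $\mu\in(0,L]$ and all $x,y$, we have $\|\nabla_y f(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$.

**Assumption 3.3 (Variance).** Samples are independent. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

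**Assumption 3.4 (Communication graph).** The graph is fixed and supports a symmetric doubly stochastic matrix $W$ with spectral gap $1-\lambda>0$.

Let $\Delta$ bound both $\Phi(x_0)-\inf\Phi$ and $\Phi(x_0)-f(x_0,y_0)$. Throughout, $\epsilon^2\le L\Delta$.

**Definition 3.5 (Stiff rank).** A function $\Phi$ has stiff rank at most $m$ at level $L$ if, for every $x$ and every subspace $V$ of dimension $m+1$,

$$\liminf_{u\to0,\;u\in V}\frac{\Phi(x+u)+\Phi(x-u)-2\Phi(x)}{\|u\|^2}\le L .$$

For $\Phi\in C^2$, this says that each Hessian has at most $m$ eigenvalues above $L$. From now on, $m\ge1$ is a known upper bound on the stiff rank.

### 3.2 Subspace Smoothing

All workers hold the same iterates and the same orthonormal basis of a subspace $S$, with projector $P_S$. They make two kinds of queries, each answered with error at most $\tau$.

- A **short query** returns $(u,v)\approx(P_S\nabla_xf,\nabla_yf)$ with $u\in S$. It averages vectors of length $\dim S+d_2$.
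- A **long query** returns $\hat g\approx\nabla_xf$. It averages vectors of length $d_1$.

Restricting $x$ to an affine subspace preserves the PL condition. The ill-conditioned work can therefore be done with short queries. Long queries serve only to enlarge the subspace.

---

**Algorithm 1** Subspace smoothed gradient descent ascent

**Parameters:** $\gamma=1600L$, $n=4m+1204$, $T=\lceil L\Delta/(c\epsilon)^2\rceil$ and $\tau=c\epsilon/\sqrt{n\kappa}$, where $c$ is a small absolute constant.

**Solve**$(z,y,S)$. Set $x=z$. For levels $j=\lceil\log_2\kappa\rceil,\dots,0$, put $\gamma_j=2^j\gamma$ and repeat:

1. Make a short query $(u,v)$ at $(x,y)$ and set $\rho=u+\gamma_j(x-z)$.
2. If $\|\rho\|>3\tau$, set $x\leftarrow x-\rho/\gamma_j$.
3. Otherwise, if $\|v\|>6\tau$, set $y\leftarrow y+v/(2L)$.
4. Otherwise, end the level.

Return $(x,y)$.

**Epoch**$(z,w)$. Set $S_1=\{0\}$. For $i=1,\dots,n$:

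1. Set $(x_i,y_i)=\text{Solve}(z,w,S_i)$ and make a long query $\hat g_i$ there.
2. Set $r_i=\hat g_i-P_{S_i}\hat g_i$ and $S_{i+1}=S_i+\operatorname{span}\{r_i\}$.

Return $(x_n,y_n)$.

**Stage 1.** From $(z_0,w_0)=(x_0,y_0)$, compute $(z_{t+1},w_{t+1})=\text{Epoch}(z_t,w_t)$ for $t<T$. Choose $(\bar z,\bar w)$ uniformly among the pairs with $t<T$.

**Stage 2.** From $(\bar z,\bar w)$, run $\lceil38400\ln n\rceil+1$ epochs on $f+L\|x-\bar z\|^2$. In the subroutines, triple $L,\gamma,\kappa$ and keep $\tau$. Output the pair $(x_i,y_i)$ of the last epoch with the smallest estimated $\|\nabla_xf\|$.

---

The levels in Solve keep the trajectory short, which is what variance reduction needs. Constants are not optimized.

## 4 Convergence Analysis

**Definition 4.1** (Yang et al., 2022). A pair is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xf\|\le\epsilon_1$ and $\|\nabla_yf\|\le\epsilon_2$.

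**Proposition 4.2.** *Let $f$ be $L$-smooth and satisfy Assumption 3.2.*

1. *The function $\Phi+\frac L2\|\cdot\|^2$ is convex, and $\nabla\Phi$ is $2\kappa L$-Lipschitz.*
2. *The stiff rank of $\Phi$ at level $L$ is at most $d_2$.*
3. *If $f\in C^2$, the stiff rank is also at most the largest rank of $\nabla^2_{yx}f(x,y)$ over pairs with $f(x,y)=\Phi(x)$.*

Below, $\tilde O$ hides logarithms of $\kappa$, $m$, $K$ and $L\Delta/\epsilon^2$.

**Theorem 4.3.** *Under Assumptions 3.1–3.4, let $B=m(L\Delta/\epsilon^2+\log m)$. With probability at least $2/3$, Algorithm 1 returns an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary pair at the following cost.*

1. *It makes $O(B)$ long queries. Each link carries $O(B\log(2B))$ vectors of length $d_1$, and $O(B)$ if $\sigma=0$.*
2. *It makes $\tilde O(m\kappa L\Delta/\epsilon^2)$ short queries and uses $\tilde O\big(m\kappa L\Delta/(\sqrt{1-\lambda}\,\epsilon^2)\big)$ rounds.*
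3. *The number of samples per worker is*
$$\tilde O\left(\frac{m^2\kappa^{3/2}L\Delta\sigma}{K\epsilon^3}+\frac{m\kappa\sigma^2}{K\epsilon^2}+\frac{m\kappa L\Delta}{\epsilon^2}\right).$$

Taking $m=d_2$ gives a statement that does not mention the stiff rank.

**Corollary 4.4.** *Under Assumptions 3.1–3.4, it suffices to send $\tilde O\big(d_2(d_1+\kappa d_2)L\Delta/\epsilon^2\big)$ scalars per link.*

Thus $\kappa$ enters additively with the model size. No bound on the heterogeneity of the workers is needed.

The next theorem counts every evaluation. Let $\mathcal F$ be the class of functions, in any dimension, that satisfy Proposition 4.2(1), have stiff rank at most $m$ at level $L$, and obey $\Phi(0)-\inf\Phi\le\Delta$.

**Theorem 4.5.** *Let $L\Delta/\epsilon^2$ exceed an absolute constant, and put $\Lambda=\log(2\kappa L\Delta/\epsilon^2)$. Consider finding $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ from evaluations of $(\Phi,\nabla\Phi)$, for $\Phi\in\mathcal F$.*

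*(a) A deterministic algorithm does so with $O\big(m\Lambda(L\Delta/\epsilon^2+\Lambda)\big)$ evaluations.*

*(b) Every deterministic algorithm needs $\Omega\big(\min\{m,\sqrt\kappa\}L\Delta/\epsilon^2\big)$ evaluations. So does every algorithm whose points lie in the span of earlier gradients. The hard functions are primal functions of $L$-smooth losses that are $\mu$-strongly concave in $y$.*

**Remark 4.6.** The almost-convex accelerated method of Carmon et al. (2018) uses $\tilde O(\sqrt\kappa L\Delta/\epsilon^2)$ gradients on every function satisfying Proposition 4.2(1). Hence the deterministic complexity of $\mathcal F$ is $\tilde\Theta(\min\{m,\sqrt\kappa\}L\Delta/\epsilon^2)$. With exact inner solves, the long queries of Algorithm 1 form a span method for $\Phi$. Their leading term is therefore optimal among span methods when $m\le\sqrt\kappa$.

**Remark 4.7.** Part (b) concerns oracle access to $\Phi$, and its instances have large $d_2$. It is not a lower bound for arbitrary communication protocols, and we do not claim that Corollary 4.4 is tight in $d_2$.

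The proofs are in Appendices A–E.

## 5 Conclusion

The PL condition limits the number of directions in which the primal function can be ill-conditioned. Searching the span of past gradients pays for that number, regardless of how stiff the directions are or how they move. In decentralized minimax optimization, this confines $\kappa$ to local sampling and short messages.

## A The Structure of the Proof of Theorem 4.3

Appendix B shows that one epoch achieves half the decrease of an exact proximal step. Appendix C bounds the cost of an epoch and implements the queries. Appendix D combines the two. Until Lemma C.2, all answers are assumed to be $\tau$-accurate.

### A.1 Terminologies

For an anchor $z$ and $\gamma'\ge\gamma$, define

$$F_{\gamma'}(x,y)=f(x,y)+\tfrac{\gamma'}2\|x-z\|^2,\qquad \Psi_{\gamma'}(x)=\Phi(x)+\tfrac{\gamma'}2\|x-z\|^2,\qquad \Psi=\Psi_\gamma .$$

Let $z+u^*$ minimize $\Psi$, and set

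$$E=E(z)=\Phi(z)-\min\Psi,\qquad \delta=40\tau^2/\mu,\qquad \bar E=E+\delta .$$

Since $\Psi$ is $(\gamma-L)$-strongly convex,

$$\gamma\|u^*\|^2\le3E.\tag{2}$$

### A.2 Function Properties

*Proof of Proposition 4.2.* (1) The function $\Phi+\frac L2\|\cdot\|^2$ is a maximum of convex functions. If $y$ maximizes $f(x,\cdot)$, then

$$0\le\Phi(x+u)-f(x+u,y)\le\frac{\|\nabla_yf(x+u,y)\|^2}{2\mu}\le\frac{\kappa L}2\|u\|^2.\tag{3}$$

Therefore $|\Phi(x+u)-\Phi(x)-\langle\nabla_xf(x,y),u\rangle|\le\kappa L\|u\|^2$. This two-sided bound gives differentiability and $2\kappa L$-smoothness.

(2) Run gradient ascent on $f(x,\cdot)$ from $0$ with step $1/L$. The gap contracts by the factor $1-1/\kappa$ per step, and each squared step length is at most $2/L$ times the current gap. The iterates are continuous in $x$ and converge locally uniformly. Their limit $b(x)$ is thus a continuous choice of maximizer.

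Let $\dim V=d_2+1$. By the Borsuk–Ulam theorem, a continuous map from a sphere in $V$ to $\mathbb R^{d_2}$ identifies two antipodal points. So every sphere about $0$ in $V$ contains a point $u$ with $b(x+u)=b(x-u)=:y$. For this $u$,

$$\Phi(x+u)+\Phi(x-u)=f(x+u,y)+f(x-u,y)\le2f(x,y)+L\|u\|^2\le2\Phi(x)+L\|u\|^2 .$$

(3) Let $y$ maximize $f(x,\cdot)$. If $\dim V$ exceeds the rank, then $V$ contains a line in the kernel of $\nabla^2_{yx}f(x,y)$. Along this line, (3) gives $\Phi(x+u)=f(x+u,y)+o(\|u\|^2)$. Smoothness of $f$ finishes the proof. ∎

**Lemma A.1.** *Let $\phi$ be $L$-strongly convex, $D=\phi(z)-\min\phi$ and $\gamma'\ge L$. Then*

$$\phi(z)-\min_x\Big\{\phi(x)+\frac{\gamma'}2\|x-z\|^2\Big\}\ge \frac{LD}{4\gamma'}.$$

*Proof.* The minimizer $x'$ of $\phi$ satisfies $\|x'-z\|^2\le2D/L$. By convexity, the point $z+s(x'-z)$ gains at least $sD-\gamma's^2D/L$. Take $s=L/(2\gamma')$. ∎

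## B Optimization Errors

**Lemma B.1.** *Suppose $\|\nabla_yf(x,y)\|\le7\tau$ and $\|\nabla_xF_{\gamma'}(x,y)-r\|\le5\tau$, where $r\perp x-z$. Then for all $x'$,*

$$\Psi_{\gamma'}(x')\ge\Psi_{\gamma'}(x)+\langle r,x'-z\rangle+\frac{\gamma'-2L}2\|x'-x\|^2-\delta.\tag{4}$$

*Moreover, $\gamma'\|x-z\|^2\le3\bar E$.*

*Proof.* We have $\Psi_{\gamma'}(x')\ge F_{\gamma'}(x',y)$. Expand the right side at $x$ using $(\gamma'-L)$-strong convexity. Replacing the gradient by $r$ costs at most $\frac L2\|x'-x\|^2+25\tau^2/(2L)$. Replacing $F_{\gamma'}(x,y)$ by $\Psi_{\gamma'}(x)$ costs at most $49\tau^2/(2\mu)$. This proves (4).

For the last claim, take $x'=z$ and use $\Psi_{\gamma'}(x)\ge\min\Psi$. ∎

Define $H(u)=\Phi(z+u)-\Phi(z)+L\|u\|^2$. It is strongly convex and $H(0)=0$. The next lemma says that its approximate subgradients at $0$ cannot be large in many independent directions. The proof touches the conjugate function from above with a paraboloid, as in maximum-principle arguments.

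**Lemma B.2.** *Let $e>0$. Suppose the columns of $G=[g_1,\dots,g_q]$ satisfy $H(u)\ge\langle g_i,u\rangle-e$ for all $u$. Let $Z\subseteq\mathbb R^q$ be a subspace on which $\|G\zeta\|\ge4\sqrt{qLe}\,\|\zeta\|$. Then*

$$\dim Z\le m+1+q/2 .$$

*Proof.* The conjugate $\psi=H^*$ is finite, convex, differentiable and nonnegative, and $\psi(g_i)\le e$. Hence $0\le\psi(Gp)\le e$ on the probability simplex.

Let $\bar p$ be the uniform vector, and let $p^*$ maximize

$$\psi(Gp)-2qe\|p-\bar p\|^2$$

over the simplex. Comparison with $\bar p$ gives $\|p^*-\bar p\|^2\le1/(2q)$. Each zero coordinate of $p^*$ contributes $1/q^2$ to this quantity, so there are at most $q/2$ of them.

Let $Z'$ consist of the vectors in $Z$ that sum to zero and vanish wherever $p^*$ does. Then $\dim Z'\ge\dim Z-q/2-1$. Put $v=Gp^*$. For small $\zeta\in Z'$, both $p^*+\zeta$ and $p^*-\zeta$ are feasible, so maximality gives

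$$\psi(v+G\zeta)+\psi(v-G\zeta)-2\psi(v)\le4qe\|\zeta\|^2\le\frac{\|G\zeta\|^2}{4L}.\tag{5}$$

Let $a=\nabla\psi(v)$, so that $H(a)=\langle v,a\rangle-\psi(v)$. Let $u=G\zeta/(4L)$. Add the two Fenchel–Young inequalities

$$H(a\pm u)\ge\langle v\pm G\zeta,a\pm u\rangle-\psi(v\pm G\zeta)$$

and apply (5). This gives

$$H(a+u)+H(a-u)-2H(a)\ge2\langle G\zeta,u\rangle-\frac{\|G\zeta\|^2}{4L}=4L\|u\|^2 .$$

Thus the second difference of $\Phi$ at $z+a$ is at least $2L\|u\|^2$ for every small $u\in GZ'$. Definition 3.5 forces $\dim GZ'\le m$. Since $G$ is injective on $Z'$, the claim follows. ∎

**Lemma B.3.** *An epoch with anchor $z$ satisfies*

$$\Phi(x_n)\le\Phi(z)-E/2+3\delta,\qquad \min_i\|r_i\|\le8\sqrt{nL\bar E}.$$

*Proof.* The stopping rule gives $\|P_{S_i}\nabla_xF_\gamma(x_i,y_i)\|\le4\tau$ and $\|\nabla_yf(x_i,y_i)\|\le7\tau$. So Lemma B.1 applies to $(x_i,y_i,r_i)$ with $\gamma'=\gamma$. The vectors $r_i$ are mutually orthogonal.

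*Step 1: at least half of the residuals are small.* Put $u_i=x_i-z$ and $\gamma_0=\gamma-2L$. Since $H(u)=\Psi(z+u)-\Phi(z)-\frac{\gamma_0}2\|u\|^2$, inequality (4) yields

$$H(u)\ge\langle r_i-\gamma_0u_i,u\rangle-\bar E .$$

Let $a=8\sqrt{nL\bar E}$, $J=\{i:\|r_i\|>a\}$ and $q=|J|$. Suppose $q\ge1$. Let $R$ and $U$ have columns $r_i$ and $\gamma_0u_i$, respectively, for $i\in J$.

Orthogonality gives $\|R\zeta\|\ge a\|\zeta\|$. Also $\|U\|_F^2\le3n\gamma\bar E$, so at most $3\gamma/(16L)=300$ singular values of $U$ exceed $a/2$. Hence, on a subspace of dimension at least $q-300$,

$$\|(R-U)\zeta\|\ge\frac a2\|\zeta\|\ge4\sqrt{qL\bar E}\,\|\zeta\| .$$

Lemma B.2 gives $q-300\le m+1+q/2$. That is, $q\le2m+602=n/2$.

*Step 2: small orthogonal residuals imply progress.* By Bessel's inequality, $\sum_{i\notin J}\langle r_i,u^*\rangle^2\le a^2\|u^*\|^2$. By (2), some index $i$ satisfies

$$\langle r_i,u^*\rangle^2\le\frac{2a^2}n\cdot\frac{3\bar E}\gamma=\frac{384}{1600}\bar E^2\le\frac{\bar E^2}4 .$$

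Inequality (4) at $x'=z+u^*$ now gives $\Psi(x_i)\le\min\Psi+\bar E/2+\delta$.

Finally, $r_n\perp x_i-z$. Applying (4) for index $n$ at $x'=x_i$ gives $\Psi(x_n)\le\Psi(x_i)+\delta$. Since $\Phi\le\Psi$, the lemma follows. ∎

## C Key Lemmas Related to the Decentralized Setting

### C.1 The Inner Loop

**Lemma C.1.** *Let $\hat E=\bar E+\Phi(z)-f(z,w)$. Up to logarithmic factors in $\kappa$ and $\hat E/\delta$, the call $\text{Solve}(z,w,S)$ makes $O(\kappa)$ queries along a path of length $O\big((\hat E/\mu)^{1/2}\big)$.*

*Proof.* *Initialization.* We claim that every level starts at a pair satisfying

$$\Phi(x)-f(x,y)\le\hat E,\qquad\|P_S\nabla_xF_{\gamma_j}(x,y)\|^2=O(\gamma_j\hat E).\tag{6}$$

At the first level, $x=z$ and $\gamma_j\ge\kappa\gamma$. A gradient step on $\Psi$ shows that $\|\nabla\Phi(z)\|^2\le2(2\kappa L+\gamma)E$. The function $\Phi-f(\cdot,w)$ is nonnegative and $3\kappa L$-smooth, so $\|\nabla\Phi(z)-\nabla_xf(z,w)\|^2\le6\kappa L\hat E$. These bounds give (6).

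At a later level, the preceding stopping rule gives $\Phi(x)-f(x,y)\le\delta$. Lemma B.1, with $r=(I-P_S)\nabla_xf(x,y)$, gives $\gamma_{j+1}\|x-z\|^2\le3\bar E$. The new projected gradient has norm at most $4\tau+\gamma_j\|x-z\|$. Again (6) holds.

*Dual steps.* Fix a level. Let $d(y)=\min_{x\in z+S}F_{\gamma_j}(x,y)$, with minimizer $x(y)$. By strong convexity, $x(\cdot)$ is $1$-Lipschitz. Hence $\nabla d(y)=\nabla_yf(x(y),y)$ is $2L$-Lipschitz.

Define $\Gamma(y)=\min_{z+S}\Psi_{\gamma_j}-d(y)\ge0$. The PL condition at $(x(y),y)$ gives

$$\|\nabla d(y)\|^2\ge2\mu\big(\Psi_{\gamma_j}(x(y))-d(y)\big)\ge2\mu\Gamma(y).$$

By (6) and strong convexity, the initial value of $\Gamma$ is $\Gamma_0=O(\hat E)$.

At a dual step, $\|x-x(y)\|\le4\tau/(\gamma_j-L)$. Since $\|v\|>6\tau$, we get $\|v-\nabla d\|\le2\tau\le\frac12\|\nabla d\|$. Therefore

$$\Gamma-\Gamma^+\ge\frac{\|\nabla d\|^2-\|v-\nabla d\|^2}{4L}\ge\frac{3\|\nabla d\|^2}{16L}\ge\max\Big\{\frac{3\Gamma}{8\kappa},\frac{3\tau^2}L\Big\}.$$

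So there are $O(\kappa\log(2+L\Gamma_0/\tau^2))$ dual steps. Each has length at most

$$\frac{3\|\nabla d\|}{4L}\le\frac{4(\Gamma-\Gamma^+)}{\sqrt{2\mu\Gamma}}\le\frac{6(\sqrt\Gamma-\sqrt{\Gamma^+})}{\sqrt\mu}.$$

These lengths sum to at most $6\sqrt{\Gamma_0/\mu}$.

*Primal steps.* After a primal step, $\|\rho^+\|\le\|\rho\|/1600+2\tau\le0.7\|\rho\|$. A run of primal steps starting at $\rho_0$ therefore has $O(\log(2+\|\rho_0\|/\tau))$ steps and length at most $4\|\rho_0\|/\gamma_j$.

For the first run, (6) bounds this length by $O((\hat E/\gamma_j)^{1/2})$. Every later run follows a dual step of some length $\ell>3\tau/L$. It starts with $\|\rho_0\|\le5\tau+L\ell\le3L\ell$, so its length is at most $\ell$. Summing over the levels completes the proof. ∎

### C.2 Gradient Estimation and Communication

An exact average is computed by passing partial sums up a breadth-first spanning tree and broadcasting the result. This sends at most two vectors per link and takes at most twice the diameter in rounds.

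The diameter is $O(\log(2K)/\sqrt{1-\lambda})$. Indeed, a Chebyshev polynomial of that degree in $W$ approximates $\mathbf 1\mathbf 1^\top/K$ closely enough to have no zero entry.

**Lemma C.2.** *Consider at most $Q$ adaptive queries along a polygonal path of length at most $P$. Let $R=\lceil\log_2(10Q)\rceil$. With probability at least $0.9$, all queries can be answered to accuracy $\tau$ using $R$ averages per query and*

$$O\Big(R\Big[Q+\frac{\sigma^2+L\sigma P}{K\tau^2}\Big]\Big)$$

*samples per worker. If $\sigma=0$, one average per query suffices.*

*Proof.* Assume $\sigma>0$ and let $\nu=\tau^2/288$. Each worker maintains $R$ SPIDER estimators with separate samples.

A refresh uses $\lceil\sigma^2/(K\nu)\rceil$ samples. After a move of length $\ell>0$, the worker adds the mean of $\lceil L\sigma\ell/(K\nu)\rceil$ sampled gradient differences. It refreshes instead if the length travelled since the last refresh would exceed $\sigma/L$. There are at most $1+LP/\sigma$ refreshes, which gives the sample bound.

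Let $e^s$ be the error of estimator $s$ after averaging over workers. At a refresh, $\mathbb E\|e^s\|^2\le\nu$. A move adds a conditionally centered error of variance at most $\nu L\ell/\sigma$. These increments are conditionally independent across $s$.

Let $\ell_{\rm tot}$ be the length travelled since the last refresh. For a fixed set $I$ of estimators, the product

$$\prod_{s\in I}\big(\|e^s\|^2+\nu(1-L\ell_{\rm tot}/\sigma)\big)$$

is a nonnegative supermartingale until the next refresh. Its initial mean is at most $(2\nu)^{|I|}$. By Ville's inequality, the probability that all errors in $I$ simultaneously exceed $\tau/3$ at some time in that period is at most $16^{-|I|}$.

Take a union bound over at most $Q$ periods and all sets of size $\lceil R/2\rceil$. Except with probability $Q2^{-R}\le0.1$, a strict majority of the estimates is always $\tau/3$-accurate. The same holds for their projections.

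Answer each query with one of the $R$ averaged vectors that lies within $2\tau/3$ of a strict majority of them. Its error is at most $\tau$. This last step is the median device of Nemirovski & Yudin (1983). ∎

## D Proof of Theorem 4.3

First suppose that all answers are accurate. Put $e_0=c^2\epsilon^2/L$, so that $\delta=40e_0/n$.

**Stage 1.** Summing Lemma B.3 gives

$$\sum_{t<T}E(z_t)\le2\Delta+6T\delta\le3Te_0.\tag{7}$$

By Markov's inequality, $E(\bar z)\le30e_0$ with probability at least $0.9$.

**Stage 2.** The regularized loss is $3L$-smooth and $\mu$-PL. Its primal function $\Phi'=\Phi+L\|\cdot-\bar z\|^2$ is $L$-strongly convex and has stiff rank at most $m$ at level $3L$. All preceding lemmas therefore apply to it.

Let $D_t$ be its optimality gap at the $t$-th anchor, and let $E'_t$ be its proximal decrease there. Since $\Phi\le\Phi'$ with equality at $\bar z$, Lemma A.1 gives

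$$D_0\le6400E(\bar z),\qquad D_t/19200\le E_t'\le D_t.\tag{8}$$

By Lemma B.3, $D_{t+1}\le(1-1/38400)D_t+3\delta$. The anchor $z$ of the last epoch thus has $D_t=O(e_0/n)$. Strong convexity gives $\|z-\bar z\|=O(\sqrt{e_0/L})$.

Lemmas B.1 and B.3 now provide an index $i$ for which both $\|r_i\|$ and $\gamma\|x_i-z\|$ are $O(\sqrt{Le_0})$. Consequently,

$$\|\nabla_xf(x_i,y_i)\|\le\|r_i\|+5\tau+3\gamma\|x_i-z\|+2L\|x_i-\bar z\|=O(c\epsilon).$$

Selecting by estimated norm loses at most $2\tau$. Every candidate also has $\|\nabla_yf\|\le7\tau$. For small enough $c$, the output is $(\epsilon,\epsilon/\sqrt\kappa)$-stationary.

**Costs.** There are $n(T+O(\log n))=O(B)$ calls to Solve and equally many long queries. The dual gap at an anchor is at most $\Delta$ initially, and at most $\delta$ after any epoch.

By (7), $\sum_t\hat E_t=O(\Delta)$ in Stage 1. By (7) and (8), each epoch of Stage 2 has $\hat E=O(\Delta)$. Lemma C.1 therefore gives $\tilde O(m\kappa T)$ short queries.

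Returning to the anchor between calls at most doubles the path length. By Lemma C.1 and the Cauchy–Schwarz inequality, the total length is

$$P=\tilde O\big(m\sqrt{T\Delta/\mu}\big)=\tilde O(m\sqrt\kappa\,\Delta/\epsilon).$$

Apply Lemma C.2 separately to the short and the long queries, stopping the algorithm if these budgets are exceeded. For the long queries, $R=O(\log(2B))$ does not involve $\kappa$. Substituting $\tau^{-2}=O(m\kappa/\epsilon^2)$ gives the sample bound. The total failure probability is at most $0.3$. ∎

## E Proof of Theorem 4.5

### E.1 Upper Bound

We use the center-of-gravity method with a Gaussian weight. The analysis relies on Grünbaum's inequality for log-concave distributions: every half-space containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007).

**Lemma E.1.** *Let $\Phi\in\mathcal F$, $\Phi(z)-\inf\Phi\le\Delta$ and $0<\eta\le\Delta$. If $E(z)\ge2\eta$, then $O(m\log(2\kappa\Delta/\eta))$ evaluations find a point with value at most $\Phi(z)-\eta$.*

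*Proof.* The function $h(u)=\Phi(z+u)-\Phi(z)+\frac L2\|u\|^2$ is convex. Put $\bar u=(2\eta/E)u^*$. By convexity and (2),

$$h(\bar u)\le-2\eta,\qquad\|\bar u\|^2\le6\eta/\gamma .$$

Take $q=\lceil Cm\log(2\kappa\Delta/\eta)\rceil$ for a large absolute constant $C$. Let $\mathcal G$ be the centered Gaussian measure with covariance $\nu I$, where $\nu=60\eta/(\gamma q)$.

Start with the whole space. At each step, evaluate $h$ at the Gaussian centroid $u$ of the current region. Stop if $h(u)\le-\eta$. Otherwise retain the half-space $\langle\nabla h(u),\cdot-u\rangle\le0$.

Suppose $q$ steps fail. The remaining region contains $\{h\le-\eta\}$ and has measure at most $(1-1/e)^q<e^{-0.45q}$. It is a cylinder over the span $U$ of $\bar u$ and the $q$ gradients. For a contradiction, it suffices to show that the Gaussian marginal on $U$ satisfies

$$\mathcal G_U\{h\le-\eta\}\ge e^{-0.42q}.\tag{9}$$

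Let $g=\nabla h(\bar u)$, and define on $U$

$$\tilde h(\zeta)=h(\bar u+\zeta)-h(\bar u)-\langle g,\zeta\rangle+\frac{\langle g,\zeta\rangle^2}{2\eta}.$$

This function is convex and nonnegative, and $\tilde h(0)=0$. On the set $A=\{\tilde h\le\eta/2\}$ we have $h(\bar u+\zeta)\le-\eta$.

By Rademacher's theorem, $\tilde h$ has a Hessian almost everywhere on $U$. By Definition 3.5, at most $m+1$ of its eigenvalues exceed $2L$. Since $\|\nabla\Phi(z)\|^2\le4\kappa L\Delta$, all its eigenvalues are $O(L\kappa^2\Delta/\eta)$.

With $s=120/\gamma$, the map $\mathcal T(\zeta)=\zeta+s\nabla\tilde h(\zeta)$ is a bi-Lipschitz bijection of $U$. For large $C$, its Jacobian is at most

$$e^{0.15(q+1)}\cdot O(\kappa^2\Delta/\eta)^{m+1}\le e^{0.155q}.$$

Convexity gives $\|\mathcal T(\zeta)\|^2\ge\|\zeta\|^2+2s\tilde h(\zeta)$. Changing variables in the Gaussian integral, and using $s/\nu=2q/\eta$, we obtain

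$$1\le e^{0.155q}\int e^{-2q\tilde h/\eta}\,d\mathcal G_U\le e^{0.155q}\big(\mathcal G_U(A)+e^{-q}\big).$$

Thus $\mathcal G_U(A)\ge e^{-0.16q}$. Applying Cauchy–Schwarz to the density ratio of a shifted Gaussian gives

$$\mathcal G_U(\bar u+A)\ge\mathcal G_U(A)^2e^{-\|\bar u\|^2/\nu}\ge e^{-0.42q}.$$

This is (9). ∎

*Proof of Theorem 4.5(a).* Repeat the procedure of Lemma E.1 with $\eta=e_0=c^2\epsilon^2/L$ until it fails. After at most $\Delta/e_0+1$ calls, we have a point $\bar z$ with $E(\bar z)<2e_0$.

Continue on $\Phi'=\Phi+L\|\cdot-\bar z\|^2$, with $L$ tripled, and halve $\eta$ after each failure. By (8), the initial gap is $O(e_0)$, and a failure certifies a gap of $O(\eta)$. So each value of $\eta$ is used $O(1)$ times.

Stop at the first failure with $\eta\le e_0/\kappa$. At that point $z$, smoothness gives $\|\nabla\Phi'(z)\|=O(c\epsilon)$. Strong convexity gives $L\|z-\bar z\|=O(c\epsilon)$. Hence $\|\nabla\Phi(z)\|\le\epsilon$ for small $c$. There were $O(L\Delta/\epsilon^2+\Lambda)$ calls, each using $O(m\Lambda)$ evaluations. ∎

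### E.2 Lower Bound

The construction combines Nemirovski's maximum of shifted coordinates, the chain of Carmon et al. (2020), and a smooth progress indicator like that of Arjevani et al. (2023). One additional piece, $c_0$, caps the stiff rank at every point.

**Construction.** In this subsection $n$ and $N$ are arbitrary positive integers. The variables are $x_{j,i}$ and $t_j$, for $j\le N$ and $i\le n$.

Fix smooth, nonnegative, nondecreasing functions $\theta,\alpha,\beta$ that are bounded together with their first two derivatives, such that:

- $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$;
- $\alpha'\ge1$ on $[-1,1]$;
- $\beta=0$ on $(-\infty,0]$ and $\beta'\ge1$ on $[1,2]$.

Write $x_-=\max(-x,0)$ and $a_0=1$. Define

$$s_j=\frac2n\sum_i\theta(\sqrt n\,x_{j,i}),\qquad a_j=\theta\Big(2\sum_{l\ge j}\theta(t_l)\Big),\qquad b_j=a_{j-1}-a_j,$$

$$c_0=\sqrt{1+\|x_-\|^2}-1,\qquad c_{j,i}=8b_j-4-\frac in-\sqrt n\,x_{j,i}.$$

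With $p$ ranging over probability vectors indexed by these $Nn+1$ pieces, let

$$M=\max_p\Big\{\langle p,c\rangle-\frac{\|p\|^2}{4n}\Big\},\qquad \Phi_0=M+\sum_j\big[(t_j)_-^2-A\beta(t_j)-\theta(s_j)\alpha(t_j)\big].$$

We have $b_j\ge0$ and $\sum_jb_j\le1$. The functions $s_j$, $a_j$ and $c_0$ are $O(1)$-Lipschitz and $O(1)$-smooth. For $a_j$, this follows from $\theta'^2\le2\|\theta''\|_\infty\theta$, because its derivatives vanish unless $\sum_{l\ge j}\theta(t_l)\le1$. Choose the absolute constant $A\ge1+8\sup\|\nabla b_j\|$. Clearly $\Phi_0(0)-\inf\Phi_0=O(N)$.

**Step 1: few pieces matter at once.** The maximizing $p$ is the projection of $2nc$ onto the simplex. So it vanishes on pieces at least $1/(2n)$ below $\bar c=\max c$. Note that $\bar c\ge c_0\ge0$.

Call a piece *live* if it exceeds $\bar c-3/(4n)$. Near any point, $M$ depends only on the pieces live at that point.

At most seven blocks have $b_j>1/8$. A live piece in any other block has $\sqrt n\,x_{j,i}\le-(\bar c+2)$. If there were $n$ such pieces, then $c_0\ge\|x_-\|-1\ge\bar c+1$, which is impossible. Hence at most $8n$ pieces are live.

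**Step 2: curvature.** The function $M$ is a maximum of $O(1)$-smooth functions, and $\Phi_0-M$ is $O(1)$-smooth. So $\Phi_0$ is $O(1)$-weakly convex.

If $u$ is small and orthogonal to the gradients of all live pieces, then each live piece changes by $O(\|u\|^2)$, and so does $M$. Therefore $\Phi_0$ has stiff rank at most $8n$ at an absolute constant level.

The Jacobian of the live pieces has norm $O(\sqrt n)$, and $p$ is $2n$-Lipschitz in $c$. So $\Phi_0$ is $O(n^2)$-smooth.

**Step 3: $\|\nabla\Phi_0\|\ge1/6$ whenever $t_N=0$.** If some $t_l\in[1,2]$, the choice of $A$ gives $\partial_{t_l}\Phi_0\le-1$.

Otherwise, let $j-1$ be the last index $l$ with $t_l>2$, taking $j=1$ if there is none. Then $t_j<1$, $b_j=1$, and all $b_l$ are locally constant. There are two cases.

- Suppose $\bar c\le1$. Then $\sqrt n\,x_{j,i}\ge2$ for all $i$, so $\theta(s_j)=1$. Hence $\partial_{t_j}\Phi_0\le-2(t_j)_--\alpha'(t_j)\le-1$.
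- Suppose $\bar c>1$. All contributions to $\nabla_x\Phi_0$ are entrywise nonpositive, so they cannot cancel. If $p_0\ge1/2$, then $c_0\ge1/2$ and $p_0\|\nabla c_0\|\ge1/3$. Otherwise, the other pieces contribute a vector of norm at least $\sqrt n/(2\sqrt{8n})>1/6$.

**Step 4: discovery is slow.** Consider a zero-respecting method, meaning that its points are supported on coordinates that appeared in earlier gradients. Span methods are of this kind. Three facts hold.

1. Among the zero coordinates of a block, only the first can be live. So a gradient reveals at most one new coordinate per block.
2. If $t_j=0$ and block $j$ has at most $n/2$ nonzero coordinates, then $\partial_{t_j}\Phi_0=0$.
3. If $j\ge2$ and $t_l=0$ for all $l\ge j-1$, then no zero coordinate in blocks $j,\dots,N$ is live.

By Fact 3, blocks $j,\dots,N$ remain zero until some $t_l$ with $l\ge j-1$ is revealed. By Facts 1 and 2, at least $n/2$ further evaluations pass before any $t_l$ with $l\ge j$ is revealed. Hence $t_N=0$ during the first $Nn/2$ evaluations.

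**Step 5: scaling.** Let $C_0$ bound both the weak convexity constant and the stiff-rank level of $\Phi_0$. Put $\ell=L/3$ and $\varrho=7C_0\epsilon/\ell$, and define

$$\Phi=\frac{\ell\varrho^2}{C_0}\,\Phi_0(\cdot/\varrho).$$

Choose $N=\Theta(L\Delta/\epsilon^2)$ and $n=\Theta(\min\{m,\sqrt\kappa\})$ with sufficiently small constants. Then $\Phi\in\mathcal F$, and $\|\nabla\Phi\|>\epsilon$ during the first $Nn/2$ evaluations.

The class $\mathcal F$ is closed under $\Phi\mapsto\Phi(U^\top\cdot)$ for matrices $U$ with orthonormal columns. For such classes, a lower bound for zero-respecting methods holds for all deterministic methods, through rotations of the hard function (Carmon et al., 2020, Proposition 1).

To realize $\Phi$, or a rotation of it, as a primal function, let $\psi$ be the conjugate of $\Phi+\ell\|\cdot\|^2$ and set

$$f(x,y)=\ell\langle x,y\rangle-\psi(\ell y)-\ell\|x\|^2 .$$

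This loss is $3\ell$-smooth and $\Omega(\ell/n^2)$-strongly concave in $y$, and $\max_yf=\Phi$. By the choice of $n$, it is $\mu$-strongly concave.

It remains to treat the case where $\min\{m,\sqrt\kappa\}$ is below an absolute constant. There, the claim is the $\Omega(L\Delta/\epsilon^2)$ bound of Carmon et al. (2020) for $L$-smooth functions. Such functions have stiff rank zero and are the primal functions of $\Phi(x)-\frac\mu2y^2$. ∎
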